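# The Joint Law of Intelligence in Factored Collectives

Claude

*Autonomous unpublished manuscript*

## Abstract

If the agents of a collective move independently at random then, barring ties, each agent's percentile intelligence is uniformly distributed, whatever the utilities are. We ask what factoredness forces on the *joint* law of those intelligences, for collectives on product probability spaces. We grade intelligence on a finite scale. We then score a worldpoint by a function $f$ of the grades of $n$ designated agents, giving it score zero unless every other agent has the top grade. We prove that the expected score is at least its value under independent uniform grades, in every factored collective, if and only if $f$ records the lengths of the intersections of $n$ chains of subobjects in an abelian category with a real-valued length function. Finite team games with six further agents suffice to test this condition. With no further agents and uniformly distributed grades, the valid scores are exactly the supermodular ones when $n\le 3$. When $n=4$ and there are two grades, one must add Ingleton's inequality. When the number of agents is part of the input, validity is undecidable.

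## Introduction

In Wolpert's theory of collectives [18], the quality of an agent's move is measured by its **intelligence**, for example its percentile among the moves open to that agent. A collective is **factored** if every agent ranks its own moves as the world utility does. Two observations in [18] prompt our question. Theorem A.1 there shows that under random play a single intelligence is uniformly distributed, regardless of the utility. Footnote 11 there shows that a factored collective need not attain every *vector* of intelligences. So the utilities, though invisible in the marginals, can constrain the joint law. What exactly does factoredness force on that law?

The natural guess is that agents pursuing a common goal have positively dependent intelligences, in the standard sense of the supermodular order [13]. We show that this is right for up to three agents and wrong for four. A team game with sixteen worldpoints refutes it, and the reason is Ingleton's inequality for four subspaces [11]. Our main theorem shows that this is the general pattern. When further agents are allowed, the comparisons with independence that always hold are exactly those given by arrangements of subspaces, with "dimension" understood as a length function on an abelian category.

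The simplest such comparison counts the worldpoints at which every agent plays one of its best few moves. These are the satisficing equilibria of Pradelski and Tarbush [15]. For a team game, the sharp lower bound on their number is in effect the theorem of Balister, Bollobás, Lee and Narayanan on line percolation [2]. Related polynomial arguments treat bond percolation [4, 9]. Our forward direction extends the polynomial method to coefficients constrained by an arbitrary arrangement.

The converse is the main contribution. Its closest precedent is the work of Bérczi et al. [3], who characterize skew-representability of connected matroids by the existence of iterated tensor products with $U_{2,3}$. Like them, we draw linear structure out of products of parity checks. Our hypothesis, however, is only a family of counting inequalities. It concerns real-valued functions, and six parity checks suffice for every $n$.

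Section 1 sets up the question and states the main theorem. Section 2 presents the ingredients of its proof. Section 3 gives explicit answers for few agents and an impossibility result for many. Proofs not given in the text are in the appendices.

## 1 The Joint Law

### (i) Intelligence and grades

In this paper a **collective** consists of probability spaces $(X_i,\mu_i)$, one for each of finitely many agents, together with measurable real functions $G$ (the world utility) and $g_i$ (the private utilities) on $\prod_i X_i$. It is **factored** if
$$\operatorname{sgn}[g_i(z)-g_i(z')]=\operatorname{sgn}[G(z)-G(z')]$$
whenever $z$ and $z'$ differ only in coordinate $i$. In other words, it is an ordinal potential game. The intelligence of agent $i$ at the worldpoint $z$ is
$$N_i(z)=\mu_i\{x: g_i(x,z_{-i})\le g_i(z)\}.$$
Probabilities and expectations refer to $z$ drawn from $\prod_i\mu_i$.

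Fix an integer $h\ge2$. The **grade** of agent $i$ is
$$A_i=\min\{h-1,\lfloor h(1-N_i)\rfloor\},$$
so $0$ is the top grade. A collective is **regular** if each $A_i$ is uniformly distributed. This holds, for instance, if $g_i(\cdot,z_{-i})$ always has an atomless law. In a regular factored collective with $G=\sum_iG_i(z_i)$, the grades are also independent. That is our baseline.

Write $\Gamma_n=\{0,\dots,h-1\}^n$, with unit vectors $\mathbf u_i$. A **score** is a function $f:\Gamma_n\to\mathbb R$. For a collective with $n'\ge n$ agents, extend $f$ to $\Gamma_{n'}$ by setting $\bar f(a,b)=f(a)$ if $b=0$, and $\bar f(a,b)=0$ otherwise. We say that the collective **favors** $f$ if
$$E\,\bar f(A)\ \ge\ h^{-n'}\sum_{a\in\Gamma_n}f(a). \tag{1}$$
The right side is the expected score at the baseline. When $n'=n$, (1) is the general linear comparison between the law of the grades and the independent uniform law.

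### (ii) Listed games

A **listed game** is a collective in which agent $i$ has $hk_i$ equally weighted moves, every $g_i$ equals $G$, and $G$ is injective. We specify it by listing the worldpoints in order of decreasing $G$. The **$i$-line** through $z$ consists of the points that agree with $z$ outside coordinate $i$. The **rank** $r_i(z)$ is the number of points of that line listed before $z$. Then $A_i=\lfloor r_i/k_i\rfloor$, so listed games are regular.

A score is **supermodular** if $f(a)+f(a+\mathbf u_i+\mathbf u_j)\ge f(a+\mathbf u_i)+f(a+\mathbf u_j)$ whenever $i\neq j$ and these points lie in $\Gamma_n$.

**Lemma 1** *A score favored by every listed game with exactly $n$ agents is supermodular.*

Supermodularity is not enough. Take four agents with two moves each and $h=2$, and identify a grade vector with the set of agents having grade $1$. Consider the following list, read row by row.

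| | | | | | | | | |
|---|---|---|---|---|---|---|---|---|
| $z$ | 0000 | 1000 | 1100 | 1110 | 1111 | 1101 | 0111 | 0011 |
| $A(z)$ | ∅ | 1 | 2 | 3 | 4 | 34 | 1 | 2 |
| $z$ | 0010 | 1010 | 1011 | 1001 | 0001 | 0110 | 0101 | 0100 |
| $A(z)$ | 34 | 123 | 124 | 234 | 134 | 124 | 123 | 1234 |

After common terms are cancelled, (1) reads
$$f(1)+f(2)+f(34)+f(123)+f(124)\ \ge\ f(12)+f(13)+f(14)+f(23)+f(24). \tag{2}$$
This is Ingleton's inequality for the set function $f(\emptyset)-f$. It fails for the supermodular score equal to $4$ on $\emptyset$, to $2$ on singletons, to $1$ on pairs other than $34$, and to $0$ elsewhere.

### (iii) Profiles

A **length** on an essentially small abelian category is a function $\ell$ from objects to $[0,\infty)$ that is additive on short exact sequences. Examples are the dimension of a finite-dimensional vector space and the logarithm of the order of a finite abelian group. A score is a **profile** if, for some such category and length, there are an object $V$ and chains of subobjects $V=K_{i,0}\supseteq\dots\supseteq K_{i,h-1}$ with
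$$f(a)=\ell(K_a),\qquad K_a=K_{1,a_1}\cap\dots\cap K_{n,a_n}.$$
Profiles are nonnegative and non-increasing. They form a convex cone, as one sees by taking products of categories.

**Theorem 1** *For every $n\ge1$, $h\ge2$ and score $f:\Gamma_n\to\mathbb R$, the following are equivalent:*

*i) every factored collective with at least $n$ agents favors $f$;*

*ii) every listed game with $n+6$ agents favors $f$;*

*iii) $f$ is a profile.*

In particular the cone of profiles is closed. To each listed game with $n+6$ agents associate its **deviation**, the vector $\Delta(a)=P(A=(a,0))-h^{-n-6}$ indexed by $a\in\Gamma_n$. The bipolar theorem turns Thm. 1 into the following statement.

**Corollary 1** *An inequality $\sum_a\lambda(a)f(a)\ge0$ holds for all profiles if and only if $\lambda$ lies in the closed convex cone generated by the deviations.*

So every finite team game proves an inequality about subspaces, as the list above proves Ingleton's. Up to scaling, sums and limits, every linear inequality valid for all profiles is proved this way.

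## 2 The Two Directions

### (i) Profiles are favored

The implication (iii) ⇒ (i) follows by sampling from a statement about grids.

**Theorem 2** *Let $f$ be a profile on $\{0,\dots,m-1\}^n$. For every list of the points of that grid,*
$$\sum_z f(r(z))\ \ge\ \sum_a f(a).$$

The line percolation bound of [2] is the case in which $V$ is a one-dimensional vector space. That case gives part (i) of the next corollary.

**Corollary 2** *Consider a factored collective with any number of agents.*

*i) For integers $1\le k_i\le h$, we have $P(A_i<k_i\ \forall i)\ge\prod_i(k_i/h)$.*

*ii) If the collective is regular, then $\sum_iA_i$ dominates the sum of independent uniform grades in the convex order.*

For (ii), note that generic chains in $\mathbb R^r$ have profile $(r-\sum_ia_i)_+$, and that the two sums have the same mean.

### (ii) Configurations and schedules

Since (i) ⇒ (ii) is trivial, it remains to extract a length from the counting inequalities in (ii).

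A **configuration** $P$ is a finitely generated abelian group $E$ with $n$ chains of subgroups $E=E_{i,0}\supseteq\dots\supseteq E_{i,h-1}$. For $a\in\Gamma_n$, let $M_a$ be the configuration on $\mathbb Z$ in which $E_{i,l}=\mathbb Z$ for $l\le a_i$ and $E_{i,l}=0$ otherwise.

A **schedule** for $P$ is a sequence $y_1,\dots,y_s$ generating $E$, with labels $b^1,\dots,b^s\in\Gamma_n$, such that
$$y_j\in E_{i,b^j_i}+\langle y_1,\dots,y_{j-1}\rangle\qquad\text{for all } i,j.$$
Its **cost** is $\sum_jf(b^j)$. Intuitively, a schedule reveals the group one element at a time. Each label records how much of the new element was already implied by the earlier ones.

### (iii) Six agents that can add

We will make a listed game imitate an arbitrary schedule. The six further agents do the arithmetic. Call a subset of a finite grid **closed** if, whenever it contains all but one point of a line, it contains that point too.

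**Lemma 2** *Let $F\subset\mathbb Z^\nu$ be a finite set containing the standard basis, with $\nu\ge1$. There are positive integers $k_1,\dots,k_6$, a grid $D=\prod_{t=1}^6D_t$ with $|D_t|=k_t+1$, a set $B\subset D$ with $|B|=k_1\cdots k_6-\nu$, and a map $\phi:F\to D$, such that every closed $Z\supseteq B$ has these properties:*

*i) if $T\subseteq F$ and $\phi(T)\subseteq Z$, then $\phi(F\cap\langle T\rangle)\subseteq Z$;*

*ii) if $Z$ contains the images of the basis vectors, then $Z=D$.*

The exact size of $B$ is what matters here. Together with the basis vectors it uses $k_1\cdots k_6$ points, which is just the number the baseline allows. So the arithmetic adds nothing to the deviation of a game.

### (iv) Completing the converse

**Lemma 3** *Suppose $f$ satisfies Thm. 1(ii). Then $f\ge0$, and every schedule for $M_{a^1}\oplus\dots\oplus M_{a^m}$ costs at least $\sum_cf(a^c)$.*

**Lemma 4** *A score satisfying the conclusion of Lemma 3 is a profile.*

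Together these give (ii) ⇒ (iii). The proof of Lemma 4 regularizes cost and then applies duality, in the manner of Strassen [17]. The resulting functional is of the kind known as a Sylvester rank function [16]. The passage from such functions to lengths on a functor category is also a known device; compare [7].

## 3 Small and Large Collectives

### (i) Few agents

In the smallest cases no further agents are needed.

**Theorem 3** *Consider the scores favored by every regular factored collective with exactly $n$ agents.*

*i) For $n\le3$ and any $h$, they are exactly the supermodular scores.*

*ii) For $n=4$ and $h=2$, they are exactly the supermodular scores that satisfy (2) under every permutation of the agents.*

Letting $h\to\infty$ in (i) gives the guess made in the introduction. In a factored collective with at most three agents and uniformly distributed intelligences, $E\,\Psi(N)\ge\int_{[0,1]^n}\Psi$ for every continuous supermodular $\Psi$.

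For five designated agents, with further agents allowed, the answer is still a finite list.

**Corollary 3** *Let $n=5$ and $h=2$. The conditions of Thm. 1 hold if and only if $f(12345)\ge0$ and $f(\emptyset)-f$ satisfies the Shannon inequalities, the Ingleton inequalities and the twenty-four inequalities of Dougherty, Freiling and Zeger [8], under all permutations.*

### (ii) Many agents

**Theorem 4** *No algorithm, given $n$ and a score $f:\{0,1\}^n\to\mathbb Z$, decides whether every listed game with exactly $n$ agents favors $f$.*

The proof combines Thm. 1 with a von Staudt construction like those of [12]. Validity of linear rank inequalities over fields is also undecidable [19]. That result concerns the dual problem, for a possibly smaller cone.

Two questions remain open here. We do not know whether the six further agents can always be dispensed with, as they are in Thm. 3. Nor do we know whether every profile is a limit of nonnegative combinations of profiles of vector spaces. None of our results depends on either answer.

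## A Proofs for Sections 1 and 2

**Proof of Lemma 1:** Give each agent $h$ moves. Any list of $\Gamma_n$ extending the coordinatewise order has $r(z)=z$. Put $a^+=a+\mathbf u_i+\mathbf u_j$. Choose such a list in which the square $\{a,a+\mathbf u_i,a+\mathbf u_j,a^+\}$ is consecutive, by first listing the other points below $a^+$. Now reorder the square as $a,a^+,a+\mathbf u_i,a+\mathbf u_j$. Its rank vectors become $a,a,a^+,a^+$, and no other rank changes. Then (1) is the required inequality. **QED.**

**Proof of Thm. 2:** Choose a prime $q\ge m$ and a primitive $q$-th root of unity $\xi$. In $R=\mathbb Z[\xi]$, the elements $\omega_x=(\xi^x-1)/(\xi-1)$, for $0\le x<m$, have pairwise differences that are units. Replace $V$ and each $K_{i,l}$ by their $(q-1)$-th direct powers. This multiplies $f$ by $q-1$. It also lets $R$ act on $V$ by integer matrices, preserving every $K_{i,l}$.

Put $\Lambda=\bigoplus_aK_a$, and let $c_a:\Lambda\to V$ be projection onto $K_a$ followed by inclusion. For each grid point $z$ define
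$$\mathrm{ev}_z=\sum_a\omega_{z_1}^{a_1}\cdots\omega_{z_n}^{a_n}\,c_a\ :\ \Lambda\to V .$$
Let $\Lambda_z$ be the common kernel of the $\mathrm{ev}_{z'}$ with $z'$ listed before $z$. We claim that $\mathrm{ev}_z$ maps $\Lambda_z$ into $K_{r(z)}$.

Fix $i$ and put $l=r_i(z)$. Restrict the $c_a$ to $\Lambda_z$ and compose them with $V\to V/K_{i,l}$. Those with $a_i\ge l$ become zero. So along the $i$-line through $z$, the evaluation maps become the values of a polynomial of degree less than $l$, with coefficients in the $R$-module $\operatorname{Hom}(\Lambda_z,V/K_{i,l})$. This polynomial vanishes at the $l$ earlier points of the line. Their Vandermonde matrix is invertible over $R$, so the polynomial is zero. This proves the claim.

Consequently, imposing the further condition $\mathrm{ev}_z=0$ lowers the length of $\Lambda_z$ by at most $f(r(z))$. The common kernel of all the $\mathrm{ev}_z$ is zero, since a Kronecker product of these Vandermonde matrices is invertible. Hence $\sum_af(a)=\ell(\Lambda)\le\sum_zf(r(z))$. **QED.**

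**Proof of Thm. 1, (iii) ⇒ (i):** If $f$ is a profile then so is $\bar f$: take $K_{i,l}=0$ for $i>n$ and $l\ge1$. So we may assume $n'=n$. Fix $0<\eta<1/h$, and put
$$\theta(r)=\min\{h-1,\lfloor h(r/m+\eta)\rfloor\}.$$
Applying $\theta$ coordinatewise, $f\circ\theta$ is a profile on $\{0,\dots,m-1\}^n$.

Draw $m$ moves for each agent $i$ independently from $\mu_i$. Each index tuple $\iota$ determines a worldpoint $z^\iota$ with law $\prod_i\mu_i$. List the tuples by decreasing $G(z^\iota)$, breaking ties lexicographically.

Condition on $z^\iota$. By factoredness, the number of tuples on the $i$-line through $\iota$ with strictly larger $G$ is binomial with parameters $m-1$ and $1-N_i(z^\iota)$. The rank $r_i(\iota)$ is at least this number. By Chebyshev's inequality, $\theta(r(\iota))\ge A(z^\iota)$ with probability $1-o(1)$ as $m\to\infty$, uniformly in $\iota$. Since $f$ is bounded and non-increasing, Thm. 2 gives
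$$E f(A)+o(1)\ \ge\ m^{-n}E\sum_\iota f(\theta(r(\iota)))\ \ge\ m^{-n}\sum_rf(\theta(r)).$$
Let $m\to\infty$ and then $\eta\to0$. **QED.**

**Proof of Lemma 2:**

*Columns and bags.* For each $T\subseteq F$ and $v\in F\cap\langle T\rangle$, fix an expression of $v$ as an integer combination of $T$. Let $\kappa\ge1$ bound the absolute values of all the coefficients used.

A *column* is a pair $(c,x)$ with $1\le c\le\nu$ and $0\le x<L$. Its *weight* is $(-1)^xe_c$, and the weight of a set of columns is the sum of their weights. The columns $(c,x)$ and $(c,x+1)$ are *adjacent*. Take $L$ large enough to choose pairwise disjoint nonempty sets of columns, called *bags*, as follows. Each $v\in F$ has $\kappa$ positive bags of weight $v$ and $\kappa$ negative bags of weight $-v$. Single out one positive bag $\beta_v$, which is a single column when $v$ is a basis vector.

Call a set of columns *null* if its weight is zero. A nonempty null set contains two columns $(c,x)$ and $(c,x')$ with $x'-x$ odd and no member between them. We can fill the gap by adding adjacent pairs, and then remove the whole interval in adjacent pairs. By induction, every null set is connected to $\emptyset$ by steps that add or remove an adjacent pair. Choose a walk $T_0=\emptyset,T_1,\dots,T_{H-1}$ of such steps that visits every null set.

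*Six partitions.* An *atom* is a triple $(c,x,y)$, where $(c,x)$ is a column and $0\le y<H$. The atoms are the vertices of $\nu$ rectangular grid graphs, with horizontal edges in the $x$ direction and vertical edges in the $y$ direction. Partition the atoms in six ways:

- $\pi_1$ by the value of $(c,\lfloor x/2\rfloor)$, and $\pi_2$ by that of $(c,\lfloor (x+1)/2\rfloor)$;
- $\pi_3$ by the value of $\lfloor y/2\rfloor$, and $\pi_4$ by that of $\lfloor (y+1)/2\rfloor$;
- $\pi_5$ by which bag, if any, contains $(c,x)$;
- $\pi_6$ by whether $(c,x)\in T_y$.

Let $k_t$ be the number of blocks of $\pi_t$, and let $D_t$ consist of those blocks and a symbol $*$. The *trace* of $d\in D$ is the set of atoms lying in all of its non-star coordinates. A nonempty trace is a *cell*. Atoms, edges and unit squares are all cells.

The first four partitions separate the atoms. So exactly $k_1\cdots k_6-\nu LH$ star-free points have empty trace. Put these points in $B$. Also put in $B$ one point whose trace is $e$, for each horizontal edge $e$ and for each vertical edge $e$ with $x=0$. There are $\nu(LH-1)$ such edges, so $|B|=k_1\cdots k_6-\nu$. Let $\phi(v)$ be a point with trace $\beta_v\times\{0\}$.

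*The splitting rule.* Fix a closed $Z\supseteq B$. By induction on the number of stars, $Z$ contains every point with empty trace.

Suppose $d$ has nonempty trace $I$, that $d_t=*$, and that $I$ lies in one block of $\pi_t$. Then the $t$-line through $d$ has just one other point with nonempty trace, obtained by replacing the star by that block. Either both points lie in $Z$ or neither does. Repeated replacement leads to a point depending only on $I$. So membership in $Z$ depends only on the trace. Call a trace *known* if its points lie in $Z$. Closedness now gives this rule:

> If $\pi_t$ splits a cell $I$ into parts $I_1,\dots,I_p$, and all but one of $I,I_1,\dots,I_p$ are known, then all of them are known.

*Deductions.* Every unit square splits into two horizontal edges, so it is known. It also splits into two vertical edges. By induction on $x$, every vertical edge is known.

Next consider the cell $(T_y\times\{y\})\cup(T_{y+1}\times\{y+1\})$. One of $\pi_1,\pi_2$ keeps the adjacent pair $T_y\triangle T_{y+1}$ together. That partition splits the cell into edges and unit squares, so the cell is known. One of $\pi_3,\pi_4$ separates its two rows. Since $T_0=\emptyset$, induction shows that every $T_y\times\{y\}$ is known.

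For a bag $\beta$, the cell $\beta\times\{y,y+1\}$ is split by $\pi_1$ into edges and unit squares, so it is known. Hence the cells $\beta\times\{y\}$ are known for all $y$ or for none. In the first case call the bag known.

If a union of bags is null, it equals some $T_y$, and $\pi_5$ splits $T_y\times\{y\}$ into those bags. So if all but one of the bags are known, then all are. In particular, all the bags of $v$ are known once one of them is.

Now let $v\notin T$ have the fixed expression $v=\sum_{w\in T}\lambda_ww$. Take one negative bag of $v$ and, for each $w$, take $|\lambda_w|$ bags of $w$ having the sign of $\lambda_w$. Their union is null. This proves (i).

Under the hypothesis of (ii), one atom of each rectangle is known. Each edge is known and splits into its two atoms, so all atoms are known. Then $Z$ contains every star-free point. By induction on the number of stars, $Z=D$. **QED.**

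**Proof of Lemma 3:** By Lemma 1, $\bar f$ is supermodular on $\Gamma_{n+6}$. Applied at $(a,0)$ in directions $n+1$ and $n+2$, this gives $f\ge0$. In directions $i\le n$ and $n+1$, it shows that $f$ is non-increasing.

The given configuration has group $\mathbb Z^m$, with $E_{i,l}=\langle e_c:a^c_i\ge l\rangle$. Fix a schedule $(y_j,b^j)_{j\le s}$. Choose $v_{ji}\in\langle y_1,\dots,y_{j-1}\rangle$ with $y_j-v_{ji}\in E_{i,b^j_i}$. Adjoin new basis vectors $\tau_{ji}$ for $j\le s$ and $i\le n$, so that $\nu=m+sn$. Put $w_j=y_j+\sum_i\tau_{ji}$. Apply Lemma 2 to the set $F$ consisting of all basis vectors, all $v_{ji}+\tau_{ji}$ and all $w_j$.

We list the points of $\Gamma_n\times D$, calling $\{q\}\times D$ *layer $q$*. Each of the first $n$ agents has $h$ moves, so its grade is its rank. Agent $n+t$ will have grade $0$ exactly when its rank is less than $k_t$.

We may *write* a point at *charge* $f(a)$ if, for each $i\le n$, at least $a_i$ other points of its $i$-line are already listed. This means appending the point unless it is already listed. If it is appended, its score is at most the charge. After each writing we close the layer, by successively appending points that complete a line of $D$. Each of these has rank $k_t$ for some agent $n+t$, so it scores zero. Thus the total score is at most the total charge.

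To *place* $v\in F$ in layer $q$ is to write $(q,\phi(v))$. A layer *holds* the subgroup generated by the vectors placed in it. After Stage 0 below, Lemma 2(i) ensures that $(q,\phi(v))$ is listed whenever layer $q$ holds $v\in F$.

*Stage 0.* For each $d\in B$, write $(q,d)$ for all $q$ in lexicographic order, at charge $f(q)$.

*Stage 1.* For each $c\le m$, order the moves of agent $i$ as
$$1,\dots,a^c_i,\ 0,\ a^c_i+1,\dots,h-1.$$
Let $\sigma_c(q)\in\Gamma_n$ be the vector of positions of the coordinates of $q$ in these orders, counted from $0$. Then $\sigma_c$ is a bijection with $\sigma_c(0)=a^c$. Moreover, $\sigma_c(q)\le a^c$ if and only if $q\le a^c$.

Place $e_c$ in the layers $q\le a^c$ with $q\ne0$, in lexicographic order of $\sigma_c(q)$, at charge $f(\sigma_c(q))$. Also place each $\tau_{ji}$ in the layers with $q_i=0$, in lexicographic order, at charge $f(q)$. In both cases the required predecessors have been written. Now layer $0$ holds every $\tau_{ji}$, and for $l\ge1$ layer $l\mathbf u_i$ holds $E_{i,l}$.

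*Stage 2.* Treat $j=1,\dots,s$ in turn. Inductively, layer $0$ holds $y_1,\dots,y_{j-1}$, so it holds each $v_{ji}+\tau_{ji}$. For each $i$, we may therefore place $v_{ji}+\tau_{ji}$ in layer $l\mathbf u_i$ at charge $f(l\mathbf u_i)$, successively for $l=1,\dots,b^j_i$. Each of these layers then holds
$$w_j=(y_j-v_{ji})+(v_{ji}+\tau_{ji})+\sum_{i'\ne i}\tau_{ji'}.$$
So we may place $w_j$ in layer $0$ at charge $f(b^j)$. Layer $0$ then holds $y_j$.

*Stage 3.* Layer $0$ now holds every $e_c$. Place $e_c$ in the layers $q\not\le a^c$, in lexicographic order of $\sigma_c(q)$, at charge $f(\sigma_c(q))$. Every layer now holds $\mathbb Z^m$. So the layers $l\mathbf u_i$ with $1\le l\le b^j_i$ hold $\tau_{ji}$.

Place $\tau_{ji}$ in the other layers with $q_i\ne0$, in lexicographic order, at charge $f(q)$. Every layer now holds the whole basis. By Lemma 2(ii), the list is complete.

*The count.* Put $\Sigma=\sum_af(a)$. Each $d\in B$ accounts for charge $\Sigma$. So does each $\tau_{ji}$, when we include the placements of $v_{ji}+\tau_{ji}$. Each $e_c$ accounts for $\Sigma-f(a^c)$, and each $w_j$ for $f(b^j)$. Since $|B|+\nu=k_1\cdots k_6$, the total charge is
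$$k_1\cdots k_6\,\Sigma-\sum_cf(a^c)+\sum_jf(b^j). \tag{3}$$

Finally, give agent $n+t$ extra moves until it has $hk_t$. List the new worldpoints last, in increasing order of the number of extra moves they use. Each has rank greater than $k_t$ for some agent $n+t$, so it scores zero. We obtain a listed game with $h^{n+6}k_1\cdots k_6$ worldpoints. By (1), its total score is at least $k_1\cdots k_6\,\Sigma$. Comparison with (3) proves the lemma. **QED.**

**Proof of Lemma 4:** Configurations form an additive category $\mathcal C$, whose morphisms are the homomorphisms mapping each $E_{i,l}$ into its counterpart. It has cokernels: take the quotient group with the images of the chains. Call $(P_1,P_2,P_3)$ a *cokernel triple* if $P_3$ is the cokernel of a morphism $P_1\to P_2$. Direct sums of cokernel triples are cokernel triples.

*Regularized cost.* Let $\gamma(P)$ be the infimum of the costs of schedules for $P$. It is finite, since any generating sequence may be given labels $0$. In a cokernel triple, the image of a schedule for $P_1$, followed by a lift of a schedule for $P_3$, is a schedule for $P_2$. So
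$$\gamma(P_2)\le\gamma(P_1)+\gamma(P_3). \tag{4}$$
In particular $\gamma$ is subadditive on direct sums, and $\gamma(P)\le\gamma(P\oplus Q)$. By Fekete's lemma, $\bar\gamma(P)=\lim_t\gamma(P^t)/t$ exists. It satisfies (4) and its two consequences, along with $\bar\gamma\le\gamma$ and $\bar\gamma(P^t)=t\bar\gamma(P)$.

For $t\ge1$, map $P_3\oplus P_1$ to $P_3\oplus P_2^t$ by the identity on $P_3$ and by the given morphism into the first copy of $P_2$. The cokernel is $P_3\oplus P_2^{t-1}$. Iterating (4) gives
$$t\bar\gamma(P_2)\le\bar\gamma(P_3\oplus P_2^t)\le t\bar\gamma(P_1\oplus P_3)+\bar\gamma(P_3).$$
Divide by $t$ and let $t\to\infty$. Applying the result to the cokernel triple $(P_1,P_2\oplus W,P_3\oplus W)$, we obtain
$$\bar\gamma(P_2\oplus W)\le\bar\gamma(P_1\oplus P_3\oplus W)\qquad\text{for every }W. \tag{5}$$

*Duality.* Let $\mathcal V$ be the Grothendieck group of $(\mathcal C,\oplus)$ tensored with $\mathbb Q$. Let $\mathcal K\subseteq\mathcal V$ consist of the nonnegative rational multiples of the elements $[P_1]-[P_2]+[P_3]$, over all cokernel triples. It is closed under addition. Define
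$$p(x)=\inf\Big\{\sum_a\lambda_af(a):\ \lambda_a\in\mathbb Q_{\ge0},\ \ \sum_a\lambda_a[M_a]-x\in\mathcal K\Big\}.$$
For every $P$ we have $[P]\in\mathcal K$. We also have $s[M_0]-[P]\in\mathcal K$ if the group of $P$ has $s$ generators. So $p$ is finite, nonnegative and sublinear.

Put $P_*=\bigoplus_aM_a$. We claim that $p([P_*])\ge\sum_af(a)$. Suppose that $\sum_a\lambda_a[M_a]-[P_*]\in\mathcal K$. Clear denominators and torsion. This gives $k\ge1$, a cokernel triple and a configuration $T$ such that
$$X\oplus P_2\oplus T\cong Y\oplus P_1\oplus P_3\oplus T,\qquad X=\bigoplus_aM_a^{k\lambda_a},\quad Y=P_*^k.$$
Put $Z=P_2\oplus T$. By (5), $\bar\gamma(Y\oplus Z\oplus W)\le\bar\gamma(X\oplus Z\oplus W)$ for every $W$. Replacing copies of $Y$ by copies of $X$ one at a time gives
$$t\bar\gamma(Y)\le\bar\gamma(Y^t\oplus Z)\le\bar\gamma(X^t\oplus Z)\le t\gamma(X)+\gamma(Z).$$
Hence $\bar\gamma(Y)\le\gamma(X)\le k\sum_a\lambda_af(a)$. By hypothesis, $\bar\gamma(Y)\ge k\sum_af(a)$. This proves the claim.

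The Hahn–Banach theorem now gives a $\mathbb Q$-linear $\delta:\mathcal V\to\mathbb R$ with $\delta\le p$ and $\delta([P_*])=p([P_*])$. For $x\in\mathcal K$ we have $p(-x)=0$, so $\delta(x)\ge0$. Also $\delta([M_a])\le f(a)$ for every $a$. By the claim, equality holds for every $a$.

*The abelian category.* Since $\mathcal C$ has cokernels, the finitely presented additive functors from $\mathcal C$ to abelian groups form an abelian category, with kernels and cokernels computed pointwise [1]. The functors $\hat P=\operatorname{Hom}(P,-)$ are projective. Each object $\Phi$ has a resolution
$$0\to\hat P_3\to\hat P_2\to\hat P_1\to\Phi\to0$$
arising from a cokernel triple. Define
$$\ell(\Phi)=\delta([P_1]-[P_2]+[P_3])\ \ge\ 0.$$
By the lemmas of Schanuel and Yoneda, this is independent of the resolution. By the horseshoe lemma, it is additive on short exact sequences.

Take $V=\hat M_0$, which sends a configuration to its group $E$. Its subfunctor $K_{i,l}=\hat M_{l\mathbf u_i}$ sends a configuration to $E_{i,l}$. Therefore $K_a=\hat M_a$, and $\ell(K_a)=\delta([M_a])=f(a)$. **QED.**

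## B Proofs for Section 3

**Proof of Thm. 3:** Necessity follows from Lemma 1 and the sixteen-point list.

For sufficiency, add $C+C\sum_i(h-1-a_i)$ to $f$. This affects neither supermodularity, nor (2), nor whether a regular collective with $n$ agents favors $f$. So we may assume that $f$ is nonnegative and non-increasing. By Thm. 1, it then suffices to show that $f$ is a profile.

For (ii), $\rho=f(\emptyset)-f$ satisfies the Shannon and Ingleton inequalities. By [10], it therefore lies in the closed convex cone generated by the rank functions of four subspaces. If $\rho'$ is such a rank function, then $\rho'(1234)-\rho'$ is the profile of the annihilators of those subspaces in the dual of their span. Nonnegative constants are also profiles. So $f=f(1234)+\rho(1234)-\rho$ is a profile.

For (i), we may take $n=3$, by letting $f$ be constant in any missing coordinates. We may also take $f$ integer-valued, since the hypotheses define a rational polyhedral cone. What remains is a form of the known realizability theorem for three flags, attributed in [5] to Shapiro, Shapiro and Vainshtein. We include the argument.

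Extend $f$ by zero to $\mathbb N^3$, where it is still supermodular, and write $f_c=f(\cdot,\cdot,c)$. For $u$ on $\mathbb N^2$, put
$$\nabla u(a,b)=u(a,b)-u(a+1,b)-u(a,b+1)+u(a+1,b+1).$$
Two chains in a finite-dimensional vector space have a common adapted basis. Label each basis vector by the largest $(a,b)$ for which it lies in $K_{1,a}\cap K_{2,b}$. If the chains have profile $u$, then exactly $\nabla u(a,b)$ vectors have label $(a,b)$. Since $\nabla f_0\ge0$, we can realize $f_0$ in this way.

Suppose a space realizes $u$, and $u-1_Q$ is supermodular for a finite nonempty down-set $Q$. At each maximal element of $Q$ we have $\nabla u\ge\nabla1_Q=1$, so that element is a label. Take the functional equal to $1$ on the basis vectors labelled in $Q$ and to $0$ on the others. It is nonzero on $K_{1,a}\cap K_{2,b}$ exactly when $(a,b)\in Q$. So its kernel realizes $u-1_Q$.

Now put $u_t=\max(\alpha,\beta)$, where $\alpha=f_c-t$ and $\beta=f_{c+1}$. Both $\alpha$ and $\beta$ are supermodular, and $\alpha-\beta$ is non-increasing. Hence
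$$\alpha(x)+\beta(y)\le\alpha(x\wedge y)+\beta(x\vee y)$$
for all $x,y$, and so $u_t$ is supermodular. Moreover, $u_{t-1}-u_t$ is the indicator of the down-set $\{f_c-f_{c+1}\ge t\}$. Applying the preceding paragraph repeatedly, any space realizing $f_c$ has a subspace realizing $f_{c+1}$. These subspaces form the third chain. **QED.**

**Proof of Coroll. 3:** Two facts are proved in [8]. The listed inequalities follow from the Shannon inequalities together with the existence of common informations. Also, the cone they define is generated by rank functions of five subspaces. The second fact gives sufficiency, exactly as in Thm. 3(ii).

For necessity, let $f$ be a profile. In the opposite category, the quotients $V/K_{i,1}$ become subobjects $W_i$ of $V$, and
$$f(\emptyset)-f(S)=\ell\Big(\sum_{i\in S}W_i\Big).$$
Lengths of sums of subobjects satisfy the Shannon inequalities. The identity $\ell(W\cap W')=\ell(W)+\ell(W')-\ell(W+W')$ shows that intersections supply common informations. **QED.**

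**Proof of Thm. 4:** By Thm. 1, applying such an algorithm to $\bar f$ on $n+6$ agents would decide whether an integer score $f$ is a profile. We show that this would solve an unsolvable word problem.

There is a finitely presented two-sided orderable group $\Pi$ with unsolvable word problem [6]. Every two-sided orderable group embeds in the multiplicative group of a division ring $\mathbb D$ [14].

Given a word, compute a presentation of $\Pi$ with a finite generating set $S$ and all relations of the form $st=u$. Arrange that $S$ contains a symbol $w$ representing the word, and another symbol $e$ for which all the relations $se=s$ and $es=s$ are included.

Take one agent for each of the symbols $p_1,p_2,p_3$ and $s_{12},s_{23},s_{13}$, where $s\in S$. Consider the finitely many set functions $\rho$ with values in $\{0,1,2,3\}$ such that:

- $\rho(\emptyset)=0$, singletons have value $1$, and $\rho(p_1,p_2,p_3)=3$;
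- $\rho(p_i,s_{ij})=\rho(p_j,s_{ij})=\rho(p_i,p_j,s_{ij})=2$;
- $\rho(s_{12},t_{23},u_{13})=2$ for each relation $st=u$;
- $\rho(e_{12},w_{12})=2$.

We claim that $w\ne1$ in $\Pi$ if and only if $3-\rho$ is a profile for one of these $\rho$.

Suppose $w\neq1$. Let $p_1,p_2,p_3$ be a basis of the left vector space $\mathbb D^3$, and put $s_{ij}=p_i-sp_j$. The rank function $\rho$ of these vectors meets the conditions, and their annihilators have profile $3-\rho$.

Conversely, suppose $3-\rho$ is a profile. As in the preceding proof, $\rho$ gives the lengths of sums of subobjects in an abelian category. Pass to the quotient by the Serre subcategory of objects of length zero, so that only the zero object has length zero.

The subobjects $W_1,W_2,W_3$ belonging to the $p_i$ have direct sum. The subobject belonging to $s_{ij}$ is a complement to both summands in $W_i\oplus W_j$. It is therefore the graph of $-\alpha^{ij}_s$ for an isomorphism $\alpha^{ij}_s:W_i\to W_j$.

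For a relation $st=u$, the subobjects of $s_{12}$ and $t_{23}$ sum to the image of the monomorphism
$$(x,y)\mapsto(x,\ y-\alpha^{12}_sx,\ -\alpha^{23}_ty).$$
This image has length $2$, so it contains the subobject of $u_{13}$. Setting the middle coordinate to zero gives $\alpha^{13}_u=\alpha^{23}_t\alpha^{12}_s$.

Identify the three $W_i$ using $\alpha^{12}_e$ and $\alpha^{23}_e$. The relations involving $e$ show that the three maps $\alpha^{ij}_s$ coincide; call them $\alpha_s$. Then $s\mapsto\alpha_s$ extends to an anti-homomorphism from $\Pi$ to $\operatorname{Aut}(W_1)$. The last condition on $\rho$ gives $\alpha_w\ne\alpha_e$, so $w\ne1$. **QED.**
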